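\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MI}{\mathbb{MI}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MQ}{\mathcal{Q}}
\newcommand{\tr}{\intercal}
\newcommand{\conv}{\operatorname{conv}}

\title{Folding Reflection Symmetries and Mixed-Integer\\
Linear Programs: a Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Folding shrinks a linear program by aggregating its rows and columns along an
equitable partition. Van der Hulst recently extended folding to reflection
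symmetries and to mixed-integer linear programs. His central theorem says that
every symmetric equitable partition of the split reformulation yields a reflection
reduction, and his proof carries solutions through four auxiliary programs.
We give a short, self-contained proof that works in the original variables.
The partition singles out a space of \emph{balanced} vectors, which the constraint
matrix and its transpose preserve. One identity between the residuals of the
original and the reduced program then gives both directions of the theorem.
We deduce the mixed-integer folding theorem, together with its sufficient conditions
and the recovery of integral solutions in polynomial time. As a by-product,
centering the variable domains is shown to be the best choice of offset whenever
no variable is free.
\end{abstract}

\noindent\textbf{Keywords:} linear programming, mixed-integer linear programming,
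reflection symmetry, equitable partition, invariant subspace

\section{Introduction}

A symmetric optimization problem can often be replaced by a smaller one that has
a single variable for each class of interchangeable variables. A solver that does
this needs two guarantees: every solution must survive the aggregation, and every
solution of the smaller problem must lead back to one of the original problem.
Van der Hulst~\cite{Hulst} established these guarantees for aggregations that may
also complement variables, negate rows and involve integer variables. This work
gives a simpler proof. We first describe the results and ideas that it builds on.

\medskip
\noindent\textbf{Folding linear programs}\\
B\"odi, Herr and Joswig~\cite{BHJ} restrict a linear program to the fixed space of
a group of symmetries. Grohe, Kersting, Mladenov and Selman~\cite{GKMS} replace the
group by an equitable partition, and justify the reduction with fractional
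automorphisms. Their method also applies to classes of convex problems, see Zhu
and Chen~\cite{ZC}. Permenter and Parrilo~\cite{PP} give a general framework for
conic programs, in which the group is replaced by an orthogonal projection that
satisfies invariance conditions.

Reflection symmetries can be detected by listing each variable together with its
complement, as in the work of Hojny~\cite{Hojny}. In~\cite{Hulst} this doubling
produces a linear program, the \emph{split reformulation}, which is used both to
detect the reduction and to prove it correct. A solution is translated, split into
positive and negative parts, and folded using~\cite{GKMS}. The folded program is
then identified with the product of a box and a second split reformulation, and
the splitting is undone. The converse traverses these programs in reverse.

\medskip
\noindent\textbf{Folding mixed-integer linear programs}\\
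Summing integer variables over orbits gives the relaxation known as orbital
shrinking~\cite{FLSW}. In~\cite{Hulst}, the folded program is shown to be exact
when the integrality of the sums already determines the mixed-integer hull. This
condition is certified by the affine TU decompositions of Bader, Hildebrand,
Weismantel and Zenklusen~\cite{BHWZ}, combined with implied integrality~\cite{HW}.

\paragraph{Contribution}
Two results are called the main result in~\cite{Hulst}: the reduction theorem for
symmetric equitable partitions (Theorem~19 there), and the extension of folding to
mixed-integer programs (Theorem~26, made effective by Theorems~32 and~33).
We prove both, as Theorems~\ref{thm:main} and~\ref{thm:milp}, and we take only
definitions from~\cite{Hulst}.

The principal simplification concerns the reduction theorem, on which the
mixed-integer method rests. Its proof in~\cite{Hulst}, the only one we know of,
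depends on eleven earlier statements of that paper (Propositions~1--3, 5, 15
and~17, Lemmata~7, 9, 12 and~16, and Corollary~10). Ours consists of
Lemma~\ref{lem:balanced} and the identity~\eqref{eq:residual}. It never constructs a
solution of an auxiliary program, and it uses neither fractional automorphisms nor
the reduction lemma of~\cite{GKMS}.

The viewpoint has precedents. Describing equitable partitions by invariant
subspaces is classical~\cite[Section~9.3]{GR}, and Neuberger, Sieben and
Swift~\cite{NSS} treat rectangular matrices and the lattice of such partitions.
Our spaces of balanced vectors are the \emph{generalized polydiagonals} of Aguiar
and Dias~\cite{AD}, who characterize their invariance under a square matrix by
signed row sums. Using invariant subspaces to reduce an optimization problem is the
theme of~\cite{PP}. What we add is that this invariance can be read off the split
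reformulation in one line, and that it proves the reduction directly.

For mixed-integer programs we keep the convexity idea of~\cite{Hulst} and the fiber
idea of~\cite{BHWZ}. The proofs no longer need Meyer's theorem, the theory of faces
under projections, or the results of~\cite{HW}.

\paragraph{Outline}
Section~\ref{sec:notation} fixes the notation.
Sections~\ref{sec:split}--\ref{sec:reduce} contain the entire proof of the reduction
theorem, and Section~\ref{sec:choose} applies the same viewpoint to the choice of
the partition and the offset. Section~\ref{sec:milp} treats integer variables, and
Section~\ref{sec:discussion} concludes.

\section{Equitable partitions via invariant subspaces}
\label{sec:notation}

Let $V$ and $W$ be finite sets. We write $F(A,b,\ell,u,c)$ for the linear program
\[
  \min\; c^\tr x \quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u,
\]
where $A\in\R^{V\times W}$, $b\in\R^V$, $c\in\R^W$,
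$\ell\in(\R\cup\{-\infty\})^W$, $u\in(\R\cup\{\infty\})^W$ and $\ell\le u$.
Its feasible region is denoted by $X$.

A function is \emph{$\MP$-constant} if it is constant on each part of the
partition $\MP$. A pair $(\MP,\MQ)$ of partitions of $V$ and $W$ is an
\emph{equitable partition of $A$} if every block $A_{P,Q}$ with $P\in\MP$ and
$Q\in\MQ$ has equal row sums and equal column sums. The indicator vectors of the
parts of $\MQ$ span the $\MQ$-constant vectors, and likewise for $\MP$. So the
definition says precisely that
\begin{equation}
\label{eq:equitable}
\begin{aligned}
  &\text{$A$ maps $\MQ$-constant vectors to $\MP$-constant vectors, and}\\
  &\text{$A^\tr$ maps $\MP$-constant vectors to $\MQ$-constant vectors.}
\end{aligned}
\end{equation}
The pair is an \emph{equitable partition of $F(A,b,\ell,u,c)$} if, in addition,
$b$ is $\MP$-constant and $\ell$, $u$ and $c$ are $\MQ$-constant.

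\section{Folding reflection symmetries}
\label{sec:lp}

A small example shows the whole argument. Take the bounds $-2\le x_i\le 2$ and
\[
  A=\begin{bmatrix}2&1&3\\1&2&3\\3&3&6\end{bmatrix},\qquad
  b=c=\begin{bmatrix}1\\-1\\0\end{bmatrix}.
\]
Both $A$ and $A^\tr$ preserve the line spanned by $b$. Because $A^\tr$ does, the
difference of the first two equations involves only $y=x_1-x_2$. It reads $y=2$.
Because $A$ does, the residual $Ax-b$ at $x=(y/2,-y/2,0)$ has the form $(r,-r,0)$.
The aggregated equation says that $2r=0$, so at such a point it enforces all three
original equations.

\subsection{Symmetric partitions of split reformulations}
\label{sec:split}

Fix an \emph{offset} $\delta\in\R^W$ with $\ell\le\delta\le u$. Let $\widehat V$
consist of two signed copies $v^s$, $s=\pm1$, of each $v\in V$, and define
$\widehat W$ in the same way. For a vector $z$ in $\R^V$ or $\R^W$, define its
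\emph{signed extension} by $\widehat z_{i^s}=s z_i$.

Substituting $x=\delta+x^+-x^-$ and listing each equation with both signs gives the
\emph{split reformulation}
$F_\delta=F(\widehat M,\widehat{b-A\delta},0,h,\widehat c)$, where
\[
  \widehat M_{v^s,w^t}=st\,A_{v,w},\qquad
  h_{w^+}=u_w-\delta_w,\qquad h_{w^-}=\delta_w-\ell_w .
\]
This is the program $F_S(A,b-A\delta,\ell-\delta,u-\delta,c)$ of~\cite{Hulst}.
We record the bounds in the real intervals $J_{w^t}=[-h_{w^{-t}},h_{w^t}]\cap\R$.
For either sign $t$,
\begin{equation}
\label{eq:bounds}
  \ell_w\le x_w\le u_w \iff t(x_w-\delta_w)\in J_{w^t}.
\end{equation}

\begin{definition}[{\cite[Definitions~8 and~11]{Hulst}}]
A pair $(\widehat\MP,\widehat\MQ)$ of partitions of $\widehat V$ and $\widehat W$
is \emph{symmetric} if the \emph{flip} $i^s\mapsto i^{-s}$ maps parts to parts.
It is \emph{bound-respecting} if $J$ is $\widehat\MQ$-constant.
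\end{definition}

A part of a symmetric partition either equals its flip (it is \emph{bipolar}) or is
disjoint from it (it is \emph{unipolar}). The definition in~\cite{Hulst} lists these
two cases separately. Let $W_B$ be the set of variables whose copies lie in bipolar
parts, and let $W_U=W\setminus W_B$. The unipolar parts of $\widehat\MQ$ come in
flipped pairs, and we choose one part from each pair, arbitrarily. The chosen parts
have the form
\[
  Q^\lambda=\{w^{\lambda_w}\mid w\in Q\},\qquad Q\in\MQ,
\]
for a partition $\MQ$ of $W_U$ and signs $\lambda\in\{-1,1\}^{W_U}$. In the same way,
$\widehat\MP$ gives a set $V_U\subseteq V$, a partition $\MP$ of $V_U$ and signs
$\gamma\in\{-1,1\}^{V_U}$. These data are said to be \emph{generated} by
$(\widehat\MP,\widehat\MQ)$.

With any such data we associate matrices $R\in\R^{\MP\times V}$,
$S\in\R^{\MQ\times W}$ and $L\in\R^{W\times\MQ}$, whose nonzero entries are
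\[
  R_{P,v}=\gamma_v\quad(v\in P),\qquad
  S_{Q,w}=\lambda_w\quad(w\in Q),\qquad
  L_{w,Q}=\lambda_w/|Q|\quad(w\in Q).
\]
Thus $R$ and $S$ form signed sums over the parts, $L$ spreads a value evenly over a
part, and $SL=I$. The partitions $\MP$ and $\MQ$ may be empty, with
$\R^\emptyset=\{0\}$.

\subsection{Balanced vectors}

Call a vector $z$ in $\R^W$ or $\R^V$ \emph{balanced} if $\widehat z$ is
$\widehat\MQ$-constant or $\widehat\MP$-constant, respectively.

\begin{lemma}
\label{lem:balanced}
Let $(\widehat\MP,\widehat\MQ)$ be a symmetric equitable partition of $F_\delta$.
\begin{enumerate}
  \item\label{it:span} The balanced vectors in $\R^W$ are the vectors $S^\tr a$,
  and those in $\R^V$ are the vectors $R^\tr a$.
  \item\label{it:inv} The vectors $c$ and $b-A\delta$ are balanced, and $A$ and
  $A^\tr$ map balanced vectors to balanced vectors.
  \item\label{it:J} The partition is bound-respecting.
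\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:span} The flip negates $\widehat z$. So $\widehat z$ is constant on a bipolar
part exactly when it vanishes there, and it is constant on $Q^\lambda$ exactly when
it is constant on the flip of $Q^\lambda$. Hence $z\in\R^W$ is balanced if and only
if it vanishes on $W_B$ and $\lambda_w z_w$ has a single value $a_Q$ on each
$Q\in\MQ$. This means $z=S^\tr a$. The same reasoning applies to $\R^V$.

\ref{it:inv} The signed extensions of $c$ and $b-A\delta$ are the objective and the
right-hand side of $F_\delta$, so they are constant on the parts. For $z\in\R^W$ we
have
\[
  (\widehat M\widehat z)_{v^s}
  =\sum_{w\in W}\sum_{t=\pm1} st\,A_{v,w}\,t z_w = 2s\,(Az)_v,
  \qquad\text{that is,}\qquad \widehat M\widehat z=2\,\widehat{Az}.
\]
If $z$ is balanced, then so is $Az$, by~\eqref{eq:equitable} applied to
$\widehat M$. Transposing gives the claim for $A^\tr$.

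\ref{it:J} The vector $h$ is constant on each part and on its flip, so both
endpoints of $J$ are constant on each part.
\end{proof}

\subsection{Reducing the linear program}
\label{sec:reduce}

\begin{definition}[{\cite[Definition~18]{Hulst}}]
\label{def:reduction}
Let $\MP$ and $\MQ$ partition subsets $V_U\subseteq V$ and $W_U\subseteq W$, let
$\gamma$ and $\lambda$ be signs on these subsets, and let $\delta$ be an offset.
The \emph{reduced program} $F(A',b',\ell',u',c')$ is given by
\[
  A'=RAL,\qquad b'=R(b-A\delta),\qquad c'=L^\tr c,\qquad
  [\ell'_Q,u'_Q]\cap\R=\sum_{w\in Q}J_{w^{\lambda_w}},
\]
where intervals are added by adding their endpoints. Let $X'$ be its feasible
region. The tuple $(\MP,\MQ,\gamma,\lambda,\delta,V_U,W_U)$ is a \emph{reflection
reduction} if it has the following two properties.
\begin{enumerate}
  \item\label{it:down} If $x\in X$, then $y=S(x-\delta)$ lies in $X'$ and
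  $c^\tr x=c'^{\tr}y+c^\tr\delta$.
  \item\label{it:up} If $y\in X'$, then $x=\delta+Ly$ lies in $X$ and
  $c^\tr x=c'^{\tr}y+c^\tr\delta$.
\end{enumerate}
\end{definition}

In the notation of~\cite{Hulst}, the matrices $R$, $S$ and $L$ are
$\Pi_\MP^\tr\Gamma$, $\Pi_\MQ^\tr\Lambda$ and $\Lambda\widetilde{\Pi_\MQ}$, extended
by zeros outside $V_U$ and $W_U$.

\begin{theorem}[{\cite[Theorem~19]{Hulst}}]
\label{thm:main}
Consider a linear program $F(A,b,\ell,u,c)$ and any $\delta\in\R^W$ with
$\ell\le\delta\le u$. If $\MP,\MQ,\gamma,\lambda,V_U,W_U$ are generated by a
symmetric equitable partition of $F_\delta$, then
$(\MP,\MQ,\gamma,\lambda,\delta,V_U,W_U)$ is a reflection reduction.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:balanced}, the rows of $R$ are balanced, and hence so are the rows
of $RA$. These rows and $c^\tr$ therefore have the form $a^\tr S$. Since $SL=I$, they
are unchanged when multiplied by $LS$ from the right. Thus $A'S=RA$ and
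$c'^{\tr}S=c^\tr$. Whenever $y=S(x-\delta)$, it follows that
$c^\tr x=c'^{\tr}y+c^\tr\delta$ and
\begin{equation}
\label{eq:residual}
  A'y-b'=R(Ax-b).
\end{equation}
The relation $y=S(x-\delta)$ holds in both parts of Definition~\ref{def:reduction},
in the second because $SL=I$. Only feasibility remains to be checked.

\ref{it:down} If $x\in X$, then $A'y=b'$ by~\eqref{eq:residual}. The bounds on $y_Q$
follow by summing~\eqref{eq:bounds}, with $t=\lambda_w$, over $w\in Q$.

\ref{it:up} Let $y\in X'$ and $x=\delta+Ly$. The vector $Ly$ is balanced, and hence so
is the residual $r=Ax-b=ALy-(b-A\delta)$. Write $r=R^\tr a$. By~\eqref{eq:residual}
we have $Rr=0$, so $r^\tr r=a^\tr Rr=0$ and $Ax=b$. For the bounds, let $w\in Q$.
The $|Q|$ intervals that are summed for $y_Q$ coincide by
Lemma~\ref{lem:balanced}\ref{it:J}, so
$\lambda_w(x_w-\delta_w)=y_Q/|Q|\in J_{w^{\lambda_w}}$. Finally, for $w\in W_B$ we
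have $x_w=\delta_w\in[\ell_w,u_w]$.
\end{proof}

\subsection{Choosing the partition and the offset}
\label{sec:choose}

Theorem~\ref{thm:main} holds for every symmetric equitable partition. To apply it,
one wants the coarsest. In~\cite{Hulst} its symmetry is obtained by tracking the
steps of a refinement algorithm. It also follows from uniqueness alone.

\begin{theorem}[{\cite[Theorem~14]{Hulst}}]
\label{thm:coarsest}
The program $F_\delta$ has a coarsest bound-respecting equitable partition, and this
partition is symmetric.
\end{theorem}

\begin{proof}
The family of bound-respecting equitable partitions contains the partition into
singletons. Form its join, the finest partition that every member refines, on
$\widehat V$ and on $\widehat W$. A function is constant on the parts of the join
exactly when it is constant on the parts of every member.
By~\eqref{eq:equitable}, the join belongs to the family. The flip preserves
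$\widehat M$ and negates $\widehat{b-A\delta}$, $\widehat c$ and $J$, and $h=\sup J$
is constant wherever $J$ is. So the flip permutes the family and fixes its join.
\end{proof}

A variable is \emph{free} if both of its bounds are infinite. For any other variable,
let $\delta^{\mathcal C}_w$ be the midpoint of $[\ell_w,u_w]$ if both bounds are
finite, and the finite bound otherwise. The first part below is
\cite[Theorem~20]{Hulst}. The second answers, for programs without free variables,
the question in \cite[Section~7]{Hulst} whether another offset can do better than
$\delta^{\mathcal C}$.

\begin{proposition}
\label{prop:offset}
Let $(\widehat\MP,\widehat\MQ)$ be a symmetric equitable partition of $F_\delta$.
\begin{enumerate}
  \item It is equitable for $F_{\delta'}$ whenever $\delta'$ is an offset and
  $\delta'-\delta$ is balanced.
  \item If no variable is free, then it refines the coarsest bound-respecting
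  equitable partition of $F_{\delta^{\mathcal C}}$. The reduced program of the latter
  has at most $|\MP|$ rows and $|\MQ|$ columns.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $z=\delta'-\delta$. Changing the offset replaces $h$ by $h-\widehat z$ and
$b-A\delta$ by $b-A\delta-Az$, so (i) follows from
Lemma~\ref{lem:balanced}\ref{it:inv}.

For (ii), the number $t(\delta^{\mathcal C}_w-\delta_w)$ is the midpoint of $J_{w^t}$
if this interval is bounded, and its finite endpoint otherwise. Since $J$ is
$\widehat\MQ$-constant, $\delta^{\mathcal C}-\delta$ is balanced. By (i) and
Lemma~\ref{lem:balanced}\ref{it:J}, the partition is equitable and bound-respecting
for $\delta^{\mathcal C}$, so it refines the coarsest such partition. Lastly, $|\MP|$
and $|\MQ|$ are the dimensions of the two spaces of balanced vectors, and coarsening
can only shrink these spaces.
\end{proof}

\section{Folding Mixed-Integer Linear Programs}
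\label{sec:milp}

Let $W_I\subseteq W$ be the set of integer variables. We write $\MI^{K}$ for the
vectors whose coordinates in $K$ are integral, and call a polyhedron $H$
\emph{$K$-integral} if $H=\conv(H\cap\MI^K)$. For a reflection reduction, put
$\MQ_I=\{Q\in\MQ\mid Q\subseteq W_I\}$ and
\[
  \varphi(x)=S(x-\delta),\qquad \psi(y)=\delta+Ly,\qquad
  N=\{x\in X\mid Sx\in\MI^{\MQ_I}\}.
\]
Then $\varphi(\psi(y))=y$, and $X\cap\MI^{W_I}\subseteq N$ because $S$ is integral.

\begin{theorem}[{\cite[Theorem~26]{Hulst}}]
\label{thm:milp}
Consider any reflection reduction for which $\delta\in\MI^{W_I\cap W_U}$ and each
part of $\MQ$ is contained in $W_I$ or disjoint from it. Suppose that
\begin{equation}
\label{eq:hull}
  \conv(N)=\conv(X\cap\MI^{W_I}).
\end{equation}
\begin{enumerate}
  \item If $x\in X\cap\MI^{W_I}$, then $y=\varphi(x)$ lies in $X'\cap\MI^{\MQ_I}$
  and $c^\tr x=c'^{\tr}y+c^\tr\delta$.
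  \item If $y\in X'\cap\MI^{\MQ_I}$, then some $x\in X\cap\MI^{W_I}$ satisfies
  $c^\tr x\le c'^{\tr}y+c^\tr\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
As $S\delta\in\MI^{\MQ_I}$, we have $N=\{x\in X\mid\varphi(x)\in\MI^{\MQ_I}\}$.
With Definition~\ref{def:reduction} this gives (i). In (ii) it gives $\psi(y)\in N$,
so $\psi(y)$ is a convex combination of points of $X\cap\MI^{W_I}$. One of these
points has cost at most $c^\tr\psi(y)=c'^{\tr}y+c^\tr\delta$.
\end{proof}

Here $b'$ is as in Definition~\ref{def:reduction}, which is also what the proof
in~\cite{Hulst} uses. The statement printed there omits the contribution of
$\delta_{W_B}$ to $b'$. The two formulas agree for every reduction given by
Theorem~\ref{thm:main}, since $RA=A'S$ vanishes on the columns $W_B$. For arbitrary
reflection reductions the term must be kept.\footnote{Take the single equation
$x_1+x_2=1$, with $\ell=u=\delta=(0,1)$, $c=0$, $V_U=V$, $W_U=\{1\}$,
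$W_I=\emptyset$ and positive signs. The reduced program is $y=0$, $0\le y\le0$.
Omitting the term turns its equation into $y=1$.}

\subsection{Recovering solutions from integral fibers}

The running time in the next theorem uses two standard facts. Rational linear
programs can be solved in polynomial time, and an integral solution of a system of
rational linear equations can be found in polynomial time if one exists
\cite[Chapters~13 and~5]{Schrijver}.

\begin{theorem}[{\cite[Theorem~32]{Hulst}}]
\label{thm:fibers}
Consider a reflection reduction as in Theorem~\ref{thm:milp}, without
assuming~\eqref{eq:hull}. Let $\MQ'\subseteq\MQ_I$, and suppose that the fiber
$H_d=\{x\in X\mid (Sx)_{\MQ'}=d\}$ is $W_I$-integral for every $d\in\Z^{\MQ'}$.
Then \eqref{eq:hull} holds. Moreover, for every $e\in\Z^{\MQ'}$ and
$d=e+(S\delta)_{\MQ'}$:
\begin{enumerate}
  \item the polyhedron $H'_e=\{y\in X'\mid y_{\MQ'}=e\}$ is $\MQ_I$-integral;
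  \item for each $y\in H'_e$ there is an $x\in H_d\cap\MI^{W_I}$ with
  $c^\tr x\le c'^{\tr}y+c^\tr\delta$, and for rational input it can be found in
  polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
The inclusions
$X\cap\MI^{W_I}\subseteq N\subseteq\bigcup_d H_d\subseteq\conv(X\cap\MI^{W_I})$
give~\eqref{eq:hull}. For $d=e+(S\delta)_{\MQ'}$ we have
$\varphi(H_d)\subseteq H'_e$ and $\psi(H'_e)\subseteq H_d$. Hence
\[
  H'_e=\varphi(H_d)=\conv\bigl(\varphi(H_d\cap\MI^{W_I})\bigr)
  \subseteq\conv(H'_e\cap\MI^{\MQ_I}),
\]
which proves (i). The point in (ii) exists because
$\psi(y)\in\conv(H_d\cap\MI^{W_I})$.

To compute it, we first find a point of $\MI^{W_I}$ in a given nonempty face of
$H_d$. Go through the finite bounds once, and turn each into an equation if the face
stays nonempty. No remaining bound is attained on the resulting face, so this face is
the affine space defined by its equations. Being a nonempty face of
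$\conv(H_d\cap\MI^{W_I})$, it meets $\MI^{W_I}$. A point of the intersection is found
by Gaussian elimination of the continuous variables, followed by solving the
remaining equations in integers.

If $\min\{c^\tr x\mid x\in H_d\}$ is finite, apply this procedure to the optimal face.
Otherwise apply it to $H_d$ itself, use linear programming and scaling to find an
integral recession direction $r$ of $H_d$ with $c^\tr r<0$, and add the least
nonnegative integer multiple of $r$ that meets the required cost.
\end{proof}

\subsection{Certifying integral fibers by affine TU decompositions}

A matrix is \emph{totally unimodular} (TU) if all its square subdeterminants lie in
$\{-1,0,1\}$. We use the theorem of Hoffman and Kruskal~\cite{HK}, see also
\cite[Chapter~19]{Schrijver}: if $G$ is TU, then $\{z\mid Gz=g,\ p\le z\le q\}$ is the
convex hull of its integer points whenever $g$ and the finite entries of $p$ and $q$
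are integral.

Split the variables as $x=(x^1,x^2,x^3,x^4)$ along
$W=W^1\cup W^2\cup W^3\cup W^4$, where $x^1$ and $x^2$ are integer, $x^3$ is continuous
and $x^4$ is mixed. Suppose that $Ax=b$ has the form
\[
  B_1x^1+B_2x^2+B_3x^3=f,\qquad E_1x^1+E_2x^2+E_4x^4=g,
\]
and that $B_1$, $B_2$, $B_3$, $f$ and the finite bounds of $x^2$ and $x^3$ are
integral.

\begin{theorem}[{\cite[Theorem~33]{Hulst}}]
\label{thm:tu}
Suppose that $B_2=C+UT$ and $E_2=DT$, where $U$ is integral and
$\left[\begin{smallmatrix}C&B_3\\T&0\end{smallmatrix}\right]$ is TU. Let $H$ be any
set obtained from $X$ by prescribing integral values for $Tx^2$ and for the integer
variables outside $W^2$. Then $H$ is $(W_I\cup W^3)$-integral, and in particular
$W_I$-integral. The union of all these sets has the same convex hull as
$X\cap\MI^{W_I}$ and as $X\cap\MI^{W_I\cup W^3}$.
\end{theorem}

\begin{proof}
Let $\bar x\in H$, and fix $x^1$, $x^4$ and $Tx^2$ at their values in $\bar x$. The
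equations with right-hand side $g$ then hold automatically. Apart from the bounds,
the constraints on $(x^2,x^3)$ are
\[
  Cx^2+B_3x^3=f-B_1\bar x^1-UT\bar x^2,\qquad Tx^2=T\bar x^2 .
\]
This system has a TU matrix and an integral right-hand side. So $\bar x$ is a convex
combination of points of $H\cap\MI^{W_I\cup W^3}$. The union of the sets $H$
therefore lies in $\conv(X\cap\MI^{W_I\cup W^3})$, and it contains $X\cap\MI^{W_I}$
because $T$ is integral. This proves the last claim.
\end{proof}

Now consider a reflection reduction as in Theorem~\ref{thm:milp}. Suppose that each
integer variable outside $W^2$ forms a singleton part of $\MQ$, and that each row of
$T$, extended by zeros, is the row of $S$ for some part in $\MQ_I$. Let $\MQ'$ consist
of the parts of these two kinds. Every fiber $H_d$ is then one of the sets $H$, so
Theorems~\ref{thm:tu}, \ref{thm:fibers} and~\ref{thm:milp} show that the folded
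mixed-integer program is exact. The choice $W^4=W$ covers the case in which only
continuous variables are aggregated.

\section{Discussion}
\label{sec:discussion}

The split reformulation remains a convenient way to find a reduction by color
refinement, but its solutions play no role in why the reduction is valid. The proof
of Theorem~\ref{thm:main} also separates the two halves of equitability. Equal column
sums make the aggregated equations depend only on the aggregated variables. Equal row
sums make the residual of a lifted point balanced, and a balanced vector is determined
by its signed sums. Bipolar rows need no argument of their own, since balanced vectors
vanish on them.

We have not revisited the detection algorithms of~\cite{Hulst}, their running times or
the computational study. Proposition~\ref{prop:offset} leaves open how best to choose
the offsets of free variables, and that choice does matter. For the equations $x_1=1$,
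$x_2=2$ with free variables and $c=0$, the offset $(1,2)$ eliminates both variables,
whereas the offset $(0,0)$ gives no reduction.

\end{document}
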